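# Bayes-Optimal Recovery of a Planted Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how well a uniformly random spanning tree can be recovered when it is hidden in a complete graph with random edge weights. The two weight distributions are arbitrary and may depend on the number of vertices. The answer rests on two results. First, in every weighted graph, the edge marginals of the random spanning tree are determined by neighborhoods of radius $t$, up to an error of $(1+\ln t)/t$ per vertex. Second, in the planted model the local computation reduces to one distributional equation, which has a unique solution. We obtain the limits of the optimal squared error, Hamming error and overlap, and a message passing algorithm that approaches them. We also show that recovery has no threshold at finite signal strength, and that maximum likelihood is strictly suboptimal throughout the exponential model.

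## 1 Introduction

In a planted structure problem, a hidden subgraph changes the distribution of the weights on its edges, and one wishes to find it from the weights. For perfect matchings there is a finite signal strength above which almost all edges can be found [Moharrami et al., 2021, Ding et al., 2023]. The study of planted spanning trees began with [Moharrami et al., 2025], who compute the fraction of edges found by Maximum Likelihood (ML) in the exponential model. For a tree hidden in a sparse random graph, [Chen et al., 2026] compute the fraction found by a noisy version of ML. The detection problem is treated in [Addario-Berry et al., 2026]. These recovery curves describe particular estimators. As far as we know, the best achievable curve has not been determined in either model.

Here we determine it for all pairs of weight distributions. Let $C$ be the likelihood ratio of a planted edge divided by the number of vertices $n$, in the limit of large $n$, and let $h(x,y)=(1/x+1/y)^{-1}$. We show that exactly one law for a variable $Y$, independent of $C$, satisfies

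$$\mathbb E e^{-\theta Y}=\phi(\theta)\exp\Big(-\int_0^\theta\phi(s)\,ds\Big),\qquad \phi(\theta)=\mathbb E e^{-\theta h(C,Y)},\qquad\theta>0. \tag{1}$$

The minimum squared error per vertex converges to

$$\frac12\,\mathbb E\,\frac1{C+h(Y,Y')}, \tag{2}$$

where $Y'$ is an independent copy of $Y$. More generally, we find the limiting law of the posterior probability of a planted edge, and the best overlap attainable by an estimator that must return a tree. A number of message passing rounds that depends only on the desired accuracy is enough to approach these optima.

Section 2 defines the problem. Section 3 proves the locality of edge marginals, and section 4 studies equation (1). The two are combined in section 5, which contains the main theorem. Section 6 draws the consequences for thresholds, posterior entropy and ML, and section 7 concludes.

## 2 Planted trees and the recovery problem

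Let $T$ be a uniformly random spanning tree on $\{1,\dots,n\}$. Given $T$, each pair $e$ receives an independent weight $W_e$, with law $P_n$ if $e\in T$ and $Q_n$ otherwise. We observe $W$. The *conductance* of $e$ is

$$c_e=\frac1n\frac{dP_n}{dQ_n}(W_e)\in[0,\infty].$$

Denote by $\mu_n$ the law of $c_e$ under $P_n$. Its law under $Q_n$ is then

$$\frac{\mu_n(dc)}{nc}\ \text{ on }(0,\infty),\quad\text{with the remaining mass at }0. \tag{3}$$

**Assumption 1 (Convergence)** *The laws $\mu_n$ converge weakly on $[0,\infty]$ to a law $\mu$.*

Every sequence of models has a subsequence with this property. We write $C$ for a variable with law $\mu$. Three examples are:

- The *Bernoulli model*, with $P_n=\mathrm{Ber}(1)$ and $Q_n=\mathrm{Ber}(d/n)$. Here $C=1/d$.
- The *exponential model*, with exponential weights of means $1/\lambda$ and $n$. Here $C$ is uniform on $[0,\lambda]$.
- The *Gaussian model*, with $P_n=N(\sqrt{2\ln n}+s,1)$ and $Q_n=N(0,1)$. Here $C=\infty$ with the standard normal probability $\Phi(s)$, and $C=0$ otherwise.

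The posterior is

$$\Pr(T=S\mid W)\propto\prod_{e\in S}c_e. \tag{4}$$

Edges of infinite conductance belong to $T$ almost surely and are contracted in this formula. Distribution (4) is decomposable in the sense of [Meilă and Jaakkola, 2000]. As described there, the Matrix tree theorem gives all the marginals $p_e=\Pr(e\in T\mid W)$ from one matrix inversion.

We consider three measures of success:

$$\mathrm{mmse}_n=\min_{\hat p}\tfrac1n\mathbb E\sum_e(\hat p_e-1_{e\in T})^2,\qquad \mathrm{ham}_n=\min_{\hat S}\tfrac1n\mathbb E|\hat S\triangle T|,\qquad \mathrm{ov}_n=\max_{\hat T}\tfrac1n\mathbb E|\hat T\cap T|.$$

The estimators are arbitrary functions of $W$ that return, respectively, a vector, a set of edges and a spanning tree. Write $p(S)=\sum_{e\in S}p_e$. Conditioning on $W$ gives

$$\mathrm{mmse}_n=\tfrac1n\mathbb E\sum_{e\notin T}p_e,\qquad \mathrm{ham}_n=\tfrac1n\mathbb E\sum_{e\in T}\min\Big(1,\frac{1-p_e}{p_e}\Big),\qquad \mathrm{ov}_n=\tfrac1n\mathbb E\max_S p(S), \tag{5}$$

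where the maximum is over spanning trees. Thus the problem is to understand the marginals.

## 3 Locality of edge marginals

In this section $G$ is any connected graph on $n$ vertices with conductances in $(0,\infty)$, and $p_e$ are the marginals of (4). The random walk on $G$ chooses edges in proportion to their conductances. We use three classical facts.

**Theorem 1** [Lyons and Peres, 2016, chapters 2 and 4]

1. *(Kirchhoff) $p_e=c_e/(c_e+\mathcal C_e)$, where $\mathcal C_e$ is the effective conductance between the ends of $e$ in $G-e$.*
2. *(Rayleigh) Merging vertices does not increase any $p_e$.*
3. *(Wilson) The tree path from $u$ to $z$ is distributed as the loop erasure of a random walk from $u$ stopped at $z$. In particular, its first edge is the one by which the walk last leaves $u$.*

The first two facts extend to infinite conductances by contraction.

For $t\ge1$, let $B_e$ be the set of vertices at graph distance at least $t$ from both ends of $e$. The *wired marginal* $p_e^t$ is the marginal of $e$ after $B_e$ is merged into a single vertex. Put $\gamma_t=(1+\ln t)/t$.

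**Theorem 2 (Locality)** *For all conductances and all $t\le n$, we have $p_e^t\le p_e$ for every $e$, and*

$$\sum_e p_e^t\ge n(1-\gamma_t).$$

*Consequently $\sum_e|p_e-p_e^t|\le n\gamma_t$.*

*Proof.* The first inequality is Rayleigh's, and the last follows from $\sum_ep_e=n-1$.

Let $R$ contain each vertex independently with probability $\delta$. For each edge $e=uv$, merge $R\cup B_e$ and orient the random tree of the resulting graph toward the merged vertex. Let $\pi_{uv}$ be the probability, given $R$, that this tree contains $e$ directed from $u$ to $v$. Set $\pi_{uv}=0$ if $R$ is empty. By Rayleigh's principle,

$$p_{uv}^t\ge\pi_{uv}+\pi_{vu}.$$

Run a walk on $G$ from $u$, independently of $R$. Let $A_u$ be the event that $u\notin R$ and that one of the next $t-1$ distinct vertices visited lies in $R$. These vertices are within distance $t-1$ of $u$, so none lies in $B_e$ for an edge $e$ at $u$. Hence, on $A_u$, the walk stopped at $R\cup B_e$ is the same for all such $e$. It last leaves $u$ by exactly one edge. Wilson's theorem therefore gives $\sum_v\pi_{uv}\ge\Pr(A_u\mid R)$.

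Sum over $u$ and average over $R$. Since

$$\Pr(A_u)=(1-\delta)\big(1-(1-\delta)^{t-1}\big)\ge1-\delta-e^{-\delta t},$$

the choice $\delta=(\ln t)/t$ finishes the proof. ∎

On a long cycle with equal conductances, $p_e^t=1-1/(2t+1)$, so the rate is optimal up to the logarithm. That random spanning trees of locally convergent networks approach the wired forest is due to [Aldous and Lyons, 2007]. The point of theorem 2 is that its rate involves neither the conductances nor the degrees. This will let us treat laws $\mu$ with mass at $0$ or $\infty$. The random set $R$ plays a role similar to the randomly revealed variables of [Montanari, 2008].

## 4 The conductance recursion

We now study equation (1). The function $h$ is continuous and increasing on $[0,\infty]^2$. Define

$$\psi(c,x,y)=\frac{c}{c+h(x,y)},\qquad\psi(0,x,y)=0.$$

Random arguments of $h$ and $\psi$ are always independent of one another.

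Let $\mathcal S$ be the set of laws of variables $Y\in[0,\infty]$ with $\mathbb E[1/Y]\le1$. It is weakly compact. The *companion* of such a $Y$ is the variable $X\in[0,\infty)$ defined by

$$\mathbb E g(X)=\mathbb E[g(Y)/Y]\quad\text{for all bounded $g$ with } g(0)=0. \tag{6}$$

This is the analogue of the symmetry condition of density evolution [Richardson and Urbanke, 2008].

Given $\mu$ and $Y\sim\rho\in\mathcal S$, put $Z=h(C,Y)$ and $\phi(\theta)=\mathbb Ee^{-\theta Z}$. The function

$$\int_0^\theta\phi=\theta\,\mu\{0\}+\mathbb E\big[(1-e^{-\theta Z})/Z;\ Z>0\big] \tag{7}$$

has Lévy–Khintchine form. So there is a finite $\tilde X\ge0$ with Laplace transform $\exp(-\int_0^\theta\phi)$. Let $\mathcal F_\mu\rho$ be the law of the independent sum $\tilde Y=\tilde X+Z$.

Integrating (1) over $\theta$ shows that its solutions lie in $\mathcal S$. They are therefore exactly the fixed points of $\mathcal F_\mu$. We write $Y_t$ and $Y_t'$ for variables with law $\mathcal F_\mu^t\rho$, and $X_t$ for their companion. We also set

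$$\Pi_t=\psi(C,X_t,Y_t),\qquad J_t=h(Y_t,Y_t').$$

**Lemma 3** *The map $(\mu,\rho)\mapsto\mathcal F_\mu\rho$ is continuous and takes values in $\mathcal S$. The companion of $\tilde Y$ is $\tilde X$, and*

$$\mathbb E[1/\tilde Y]=\Pr(\tilde X>0)=1-\exp\big(-\mathbb E[1/C]-\mathbb E[1/Y]\big). \tag{8}$$

*For $t\ge1$, the law of $\Pi_t$ is continuous in $(\mu,\rho)$.*

*Proof.* Differentiating the Laplace transform gives $\mathbb E[\tilde Xe^{-\theta\tilde X}]=\mathbb Ee^{-\theta\tilde Y}$. So the law of $\tilde Y$ on $[0,\infty)$ is $x\Pr(\tilde X\in dx)$, which is (6). Equation (8) follows from $\int_0^\infty\phi=\mathbb E[1/Z]$.

The Laplace transforms of $\tilde X$ and $\tilde Y$ are continuous in $(\mu,\rho)$. For finite $x$ and positive $y$, the function $\psi$ is discontinuous only where $c=x=0$. This event has probability zero, since by (8) $\mu\{0\}>0$ forces $X_t>0$. ∎

**Lemma 4** *Let $X$ be the companion of $Y$, let $c\in(0,\infty)$, and put $\Pi=\psi(c,X,Y)$ and $J=h(Y,Y')$. For bounded $f$,*

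$$\mathbb E\big[f(\Pi)(1-\Pi)\big]=\frac12\,\mathbb E\Big[f\Big(\frac c{c+J}\Big)\frac1{c+J}\Big].$$

*Proof.* The integrand on the left vanishes at $X=0$. By (6), its mean equals that of $f(\frac c{c+J})\frac J{c+J}\frac1{Y'}$. By symmetry, $1/Y'$ may be replaced by $\frac12(1/Y+1/Y')=1/(2J)$. ∎

**Sparse models.** Fix $\eta>0$. A *sparse model* assigns marks in $\{0\}\cup[\eta,\infty]$ to the pairs, independently given $T$. Edges of $T$ have marks with law $\mu_n$, where $\mu_n\to\mu$, and the other pairs have marks with law (3). Here $\mu_n$ may have an atom at $0$. Let $G$ consist of $T$ and all pairs with positive marks, and let $\nu(dc)=\mu(dc)/c$ on $[\eta,\infty)$.

The local limit of $G$ is a branching tree with two types of vertices, $\mathsf X$ and $\mathsf Y$:

- Every vertex has Poisson(1) offspring of type $\mathsf X$, joined to it by edges with marks of law $\mu$.
- Every vertex has offspring of type $\mathsf Y$ whose marks form a Poisson process of intensity $\nu$.
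- A vertex of type $\mathsf Y$ has one more offspring of type $\mathsf Y$, with a mark of law $\mu$.

Once $T$ is rooted, these stand for children in $T$, neighbors outside $T$, and the parent in $T$. Limits of this kind appear in [Grimmett, 1980] and [Moharrami et al., 2025]. We prove the version we need.

**Lemma 5** *In a sparse model, marked neighborhoods of any fixed radius converge in law. A fixed vertex sees a tree with root of type $\mathsf Y$. In $G-uv$, the vertices $u$ and $v$ see disjoint independent trees. Their root types are $\mathsf Y,\mathsf Y$ given $uv\notin T$, and $\mathsf X,\mathsf Y$ in random order given $uv\in T$.*

*Proof.* Root $T$ at a vertex $o$ other than $u,v$. Prescribe $m$ child–parent edges forming a forest that avoids $o$. Also prescribe $k$ vertices, other than $o$, that are to have no further children.

Contract each component of the forest, and weight it by the number of its vertices that may still receive children. There are $n-m$ components, of total weight $n-k$, and $o$ has weight one. By the weighted Cayley formula, the prescription has probability

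$$(n-k)^{n-m-2}/n^{n-2}=(1+o(1))\,n^{-m}e^{-k}.$$

Now fix a possible neighborhood in the branching tree. Each new vertex has $(1+o(1))n$ possible labels, up to permutations of siblings. Each edge of $T$ contributes $\mu_n(dc)/n$, and each other edge contributes $\mu_n(dc)/(nc)$. Each interior vertex contributes $e^{-1}$ for having no further children, and $e^{-\nu[\eta,\infty)}+o(1)$ for having no further marked pairs. Conditioning on $uv\in T$ divides by $2/n$ and leaves two orientations.

The resulting limits are the probabilities of the branching tree. They sum to one, so all other neighborhoods have vanishing total probability. ∎

Let $q_e$ be a bounded continuous function of the mark and the neighborhood of $e$, vanishing when the mark is $0$. There are $(1+o(1))n^2/2$ pairs outside $T$, so lemma 5 and (3) give

$$\tfrac1n\mathbb E\sum_{e\notin T}q_e\to\tfrac12\,\mathbb E\big[q/C;\ C>0\big]. \tag{9}$$

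On the right, $q$ is evaluated on an edge of mark $C$ joining two trees of type $\mathsf Y$. It is enough for (9) that $q/c$ be continuous.

**The recursion on the tree.** Give the vertices at depth $t$ independent values, with law $\rho$ at type $\mathsf Y$ and the companion law at type $\mathsf X$. Compute toward the root by

$$x_u=\mu\{0\}+\sum_{w\text{ offspring of }u}h(c_{uw},x_w). \tag{10}$$

The root then has the law of $X_t$ or $Y_t$, according to its type. To check one step, let $g(z)=1-e^{-\theta z}$. At a vertex of type $\mathsf X$,

$$-\ln\mathbb Ee^{-\theta x_u}=\theta\mu\{0\}+\mathbb Eg(h(C,X))+\mathbb E[g(Z)/C;\,C>0].$$

By (6), the last two terms add up to $\mathbb E[g(Z)(1/Y+1/C);\,C>0]$, so the total is (7). A vertex of type $\mathsf Y$ adds an independent copy of $Z$.

A superscript $*$ will denote the quantities obtained on the same trees when all values at depth $t$ are $\infty$. If $\mu\{0\}=0$, then (10) is the series–parallel rule, and $\psi$ applied to these values is the wired marginal. Call $\mu$ *regular* if it has compact support in $(0,\infty)$. Regular laws are dense among all laws on $[0,\infty]$.

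**Lemma 6** *For regular $\mu$, every $\rho\in\mathcal S$ and $t\ge1$, we have $J_t\le J_t^*$ and*

$$\frac12\,\mathbb E\Big[\frac1{C+J_t}-\frac1{C+J_t^*}\Big]\le\gamma_t. \tag{11}$$

*The same holds for every $\mu$ supported in $[\eta,\infty]$.*

*Proof.* Monotonicity of (10) gives $J_t\le J_t^*$ and $\Pi_t\ge\Pi_t^*$. Lemma 4 with $f=1$ gives

$$\mathbb E\Pi_t+\tfrac12\mathbb E\frac1{C+J_t}=1.$$

For large $n$ there is a sparse model with $\mu_n=\mu$. Apply theorem 2 to its graph, and pass to the limit using lemma 5 and (9). This gives

$$\mathbb E\Pi_t^*+\tfrac12\mathbb E\frac1{C+J_t^*}\ge1-\gamma_t.$$

Subtracting proves (11).

For the last claim, replace $C$ by $\min(C,K)$ and let $K\to\infty$. The marked trees of depth $t$ converge in law. The integrand in (11) is continuous and bounded by $1/\eta$. ∎

**Theorem 7** *For every law $\mu$ on $[0,\infty]$, equation (1) has a unique solution $Y$. It is continuous in $\mu$, and $Y_t\to Y$ in law for every $\rho\in\mathcal S$. Let $X$ be its companion, and put*

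$$\Pi=\psi(C,X,Y),\qquad M(\mu)=\mathbb E[1-\Pi].$$

*Then the law of $\Pi$ is continuous in $\mu$, $M(\mu)$ equals (2), and for all $\rho$ and $t\geq1$,*

$$\big|\mathbb E[1-\Pi_t]-M(\mu)\big|\le\gamma_t. \tag{12}$$

*Proof.* The sets $\mathcal F_\mu^t\mathcal S$ are nested, nonempty and compact. We show that their intersection is a single point.

If $C=\infty$ almost surely, iterating (8) drives $\mathbb E[1/Y_t]$ to zero uniformly in $\rho$. The only point is then $Y=\infty$.

Otherwise, take two laws in the intersection, with associated variables $J$ and $\bar J$. For each $t$, write them as $\mathcal F_\mu^t\rho$ and $\mathcal F_\mu^t\bar\rho$. Approximate $\mu$ by regular laws, and run both initializations on the same trees. By lemma 6, this yields a coupling, independent of $C$, with

$$\mathbb E\Big|\frac1{C+J_t}-\frac1{C+\bar J_t}\Big|\le4\gamma_t.$$

Take subsequential limits of the couplings, first in the approximation and then in $t$. By lemma 3 the limiting marginals are those of $J$ and $\bar J$. These variables are positive almost surely, so the integrand is almost surely continuous and Fatou's lemma applies. As $\Pr(C<\infty)>0$, we obtain a coupling with $J=\bar J$. The law of $1/J=1/Y+1/Y'$ determines that of $Y$ by Laplace transforms, so the two laws coincide.

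The intersection is mapped into itself. It contains every fixed point and every limit point of a trajectory. This proves existence, uniqueness and convergence. Continuity follows from uniqueness, compactness and lemma 3.

Lemma 4 identifies $M(\mu)$ with (2) on $0<C<\infty$. On $C=\infty$ both contributions vanish. If $\mu\{0\}>0$, then $\mathbb E[1/Y]=1$ by (8), and $C=0$ contributes $\mu\{0\}$ to both.

Finally, for regular $\mu$, lemmas 4 and 6 place $\mathbb E[1-\Pi_t]$ in an interval of length $\gamma_t$ that does not depend on $\rho$. By continuity, the values for two initializations differ by at most $\gamma_t$ for every $\mu$. Taking one of them to be the fixed point gives (12). ∎

## 5 Optimal recovery

We return to the general model of section 2, in which all pairs may have positive conductance.

**The algorithm.** Choose a number of rounds $t$ and a cutoff $\eta>0$ that is not an atom of $\mu$. Put $\bar c_e=c_e1_{c_e\ge\eta}$. Start from $x^0_{u\to v}=1$ and compute

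$$x^{k+1}_{u\to v}=\mu_n[0,\eta)+\sum_{w\ne u,v}h(\bar c_{uw},x^k_{w\to u}),\qquad \hat p_{uv}=\psi(\bar c_{uv},x^t_{u\to v},x^t_{v\to u}). \tag{13}$$

By (3), at most $n(1+1/\eta)$ pairs survive the cutoff on average. Once these are listed, each round takes time linear in their number.

The marks $\bar c$ form a sparse model whose limit $\mu_\eta$ is the law of $C1_{C\ge\eta}$. Run (13) on its branching tree, with a root of type $\mathsf Y$ and constant term $\mu[0,\eta)$. Let $K_s$ be the vertex set of the root's component in the graph of edges with $\hat p_e>s$. Define

$$\Omega_{t,\eta}=\int_0^1\Big(1-\mathbb E\frac1{|K_s|}\Big)\,ds.$$

**Theorem 8 (Optimal recovery)** *Under assumption 1, the following hold.*

*(a) Given $e\in T$, the marginal $p_e$ converges in law to $\Pi$. Moreover,*

$$\mathrm{mmse}_n\to M(\mu),\qquad\mathrm{ham}_n\to\mathbb E\min\Big(1,\frac{1-\Pi}\Pi\Big).$$

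*(b) The error $\frac1n\mathbb E\sum_e(\hat p_e-p_e)^2$ converges to a limit*

$$\Delta_{t,\eta}^2\le\gamma_t+M(\mu_\eta)-M(\mu).$$

*This bound tends to zero as $t\to\infty$ and $\eta\to0$, uniformly in $\mu$.*

*(c) The optimal overlap $\mathrm{ov}_n$ converges to a limit $\Omega(\mu)$, determined by $|\Omega(\mu)-\Omega_{t,\eta}|\le\Delta_{t,\eta}$. The maximum spanning tree for the weights $\hat p$ has overlap at least $\Omega(\mu)-2\Delta_{t,\eta}-o(1)$.*

*Proof.* Let $M_t(\mu)$ denote $\mathbb E[1-\Pi_t]$ for the initialization $X_0=Y_0=1$.

*Upper bound on the squared error.* On a tree neighborhood, (13) converges to recursion (10) for $\mu_\eta$. Its messages are finite, so $\hat p_e$ is continuous in the marks. By lemma 5, $\hat p_e$ converges in law to $\Pi_t$ given $e\in T$. Together with (9), this gives

$$\tfrac1n\mathbb E\sum_e(\hat p_e-1_{e\in T})^2\to\mathbb E(1-\Pi_t)^2+\tfrac12\mathbb E\Big[\frac C{(C+J_t)^2};\ 0<C<\infty\Big], \tag{14}$$

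with all variables taken under $\mu_\eta$. By lemma 4 with $f(z)=z$, the last term equals $\mathbb E[\Pi_t(1-\Pi_t)]$. So the limit in (14) is $M_t(\mu_\eta)$. Let $t\to\infty$ and $\eta\to0$. Theorem 7 gives $\limsup\mathrm{mmse}_n\le M(\mu)$.

*Lower bound on the squared error.* We give the estimator extra information, as in the channel comparisons of coding theory. Flag each pair with $c_e<\eta$, independently, with probability $1$ if $e\in T$ and $c_e/\eta$ otherwise. Once the flags are observed, flagged pairs have conductance $\eta$, and the other pairs below the cutoff have conductance $0$.

This is again a planted model, and its optimal error is no larger. It is also sparse, with limit $\mu^\eta$ equal to the law of $\max(C,\eta)$. In this model, use (5), the inequality $p_e\ge p_e^t$, then (9), and finally lemmas 6 and 4:

$$\liminf\mathrm{mmse}_n\ \ge\ \tfrac12\mathbb E\frac1{C+J_t^*}\ \ge\ M_t(\mu^\eta)-\gamma_t.$$

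Letting $t\to\infty$ and $\eta\to0$ proves $\mathrm{mmse}_n\to M(\mu)$.

*Parts (b) and (a).* Since $p_e$ is a conditional expectation, the left side of (14) equals $\mathrm{mmse}_n+\frac1n\mathbb E\sum_e(\hat p_e-p_e)^2$. Hence $\Delta_{t,\eta}^2=M_t(\mu_\eta)-M(\mu)$, and (12) gives the bound in (b). It tends to zero uniformly because $M$ is continuous on a compact space.

Restricting the sum to $T$ gives

$$\limsup\mathbb E\big[(\hat p_e-p_e)^2\mid e\in T\big]\le\Delta_{t,\eta}^2.$$

The limit law of $\hat p_e$ tends to that of $\Pi$ as $t\to\infty$ and then $\eta\to0$. So $p_e$ converges in law to $\Pi$, and (5) gives the limit of $\mathrm{ham}_n$.

*Part (c).* By Cauchy–Schwarz,

$$\limsup\tfrac1n\mathbb E\max_S|p(S)-\hat p(S)|\le\Delta_{t,\eta}. \tag{15}$$

Let $K_s(u)$ be the component of $u$ in the graph $\{e:\hat p_e>s\}$. Kruskal's algorithm picks a maximal forest of this graph for every $s$. Therefore

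$$\max_S\hat p(S)=\int_0^1\sum_u\Big(1-\frac1{|K_s(u)|}\Big)\,ds. \tag{16}$$

The neighborhood of radius $k+t+1$ determines $1/|K_s(u)|$ to within $1/k$. For all but countably many $s$, almost surely no edge of the limit tree has $\hat p_e=s$. Lemma 5 and bounded convergence now give $\frac1n\mathbb E\max_S\hat p(S)\to\Omega_{t,\eta}$.

By (15), every limit point of $\mathrm{ov}_n$ is within $\Delta_{t,\eta}$ of $\Omega_{t,\eta}$. Since $\Delta_{t,\eta}$ can be made arbitrarily small, the limit exists and depends only on $\mu$. Applying (15) twice gives the guarantee for the algorithm. ∎

In the Bernoulli model any cutoff below $1/d$ changes nothing, so $t$ rounds leave an excess squared error of at most $(1+\ln t)/t$, for every $d$. In the Gaussian model $\Pi$ takes only the values $0$ and $1$, and the optimal squared error is $1-\Phi(s)$.

## 6 Thresholds, entropy and maximum likelihood

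We first show that the recovery threshold of planted matchings has no counterpart for trees.

**Corollary 9** *We have $1-M\le\Omega\le\sqrt{1-M}$. Almost all edges can be recovered ($\Omega=1$) if and only if $C=\infty$ almost surely. A positive fraction can be recovered ($\Omega>0$) if and only if $\Pr(C>0)>0$. If $\mathbb EC<\infty$, then*

$$\mathbb E\frac1{2C+\frac12+\sqrt{\frac14+\mathbb EC}}\ \le\ M(\mu)\ \le\ \mathbb E\frac1{2C+1}.$$

*Proof.* A sample from the posterior has overlap $\frac1n\mathbb E\sum_ep_e^2$, which tends to $1-M$. Cauchy–Schwarz gives the upper bound on $\Omega$.

Since $X$ is finite, $\Pi>0$ exactly when $C>0$, and $\Pi=1$ when $C=\infty$. If $\Pr(C<\infty)>0$, then $\Pr(X>0)>0$ by (8), and so $\Pr(\Pi<1)>0$. This proves both equivalences.

The integrand of (2) is concave and increasing in $1/J$, and $\mathbb E[1/J]\le2$. This gives the upper bound on $M$. It is also convex and decreasing in $J$, and $\mathbb EJ\le y/2$ with $y=\mathbb EY$. Hence $M\ge\mathbb E[1/(2C+y)]$. Now $y=\mathbb EX+\mathbb EZ\le1+\mathbb EC$ is finite, and concavity of $h$ gives $y\le1+h(\mathbb EC,y)$. This rearranges to $y^2-y\le\mathbb EC$. ∎

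**The posterior entropy.** Theorem 8 also gives the conditional entropy, through the area theorem of coding theory [Richardson and Urbanke, 2008]. Let $h_2$ be the binary entropy, and let $\Pi^{(s)}$ be the variable $\Pi$ for the law $(1-s)\mu+s\delta_\infty$.

**Corollary 10** *Suppose that $\max(0,\ln(1/c))$ is uniformly integrable under the laws $\mu_n$, as it is in the Bernoulli and exponential models. Then*

$$\frac1nH(T\mid W)\to\int_0^1\mathbb E\,\frac{h_2(\Pi^{(s)})}{\Pi^{(s)}}\,\frac{ds}{1-s}.$$

*Proof.* Reveal whether each pair belongs to $T$, independently with probability $s$. The result is a planted model with limit $(1-s)\mu+s\delta_\infty$. Let $H(s)$ be its posterior entropy and $p_e$ its marginals. Then $H(1)=0$. Differentiating in the revealing probability of one pair at a time,

$$-H'(s)=\sum_eH(1_{e\in T}\mid W,\text{ revelations of other pairs})=\frac{n-1}{1-s}\,\mathbb E\Big[\frac{h_2(p_e)}{p_e}\,\Big|\,e\in T\Big].$$

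For $x\le1$, (3) gives

$$\Pr(p_e\le x,\ c_e\ge\sqrt x\mid e\in T)\le\frac x{n-1}\,\mathbb E\,\#\{f:c_f\ge\sqrt x\}\le2\sqrt x.$$

Thus $\Pr(p_e\le x\mid e\in T)\le\mu_n[0,\sqrt x)+2\sqrt x$. Since $h_2(p)/p\le1+\ln(1/p)$, the variables $h_2(p_e)/p_e$ are uniformly integrable. Theorem 8(a) therefore gives the limit of $-H'(s)/n$. Conditioning reduces entropy, so $-H'(s)\le-H'(0)=O(n)$, and we may integrate the limit. ∎

**Maximum likelihood.** The ML tree $T_{ML}$ is the spanning tree of maximum conductance. In the exponential model this is the minimum spanning tree studied by [Moharrami et al., 2025].

**Theorem 11** *In the exponential model, for every $\lambda>0$,*

$$\limsup\tfrac1n\mathbb E|T_{ML}\cap T|<\Omega(\mu).$$

*Proof.* We fix small constants $\kappa$ and $b$, in this order, and then take $\eta$ small and $t$ large. Say that $u$ *starts a motif* if there are distinct further vertices $u',v,v_1,v_2$ such that:

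- $u$ and $u'$ are leaves of $T$;
- the pairs $uv,\ uu',\ u'v_1,\ u'v_2$ lie outside $T$ and have conductances in $[b,(1+\kappa)b]$, with that of $uv$ the smallest;
- the other pairs touching $u$ or $u'$, which we call *side pairs*, have total $\bar c$ at most $\kappa b$.

The limiting probability of this event is at least some $\beta>0$ that does not depend on $\eta$ or $t$. Indeed, the intensity $dc/(\lambda c)$ has finite mass above any $b'>0$. So with positive probability both parent edges and all other side pairs have conductance below $b'$. The expected total of the side pairs is then at most $2b'+2b'/\lambda$, and Markov's inequality applies for small $b'$.

Next we evaluate $\hat p$ on a motif. Suppose first that the four conductances are equal, that the side pairs and the constant term in (13) vanish, and that the messages from $v,v_1,v_2$ are infinite. Then $\hat p_{uv}=3/5$ and $\hat p_{u'v_i}=2/5$. By continuity and scale invariance, we can fix $\kappa<0.1$ so that on a motif

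$$\hat p_{uv}>0.55,\qquad\hat p_{u'v_i}<0.45,$$

provided that the constant term is at most $\kappa b$ and the nine messages from $v,v_1,v_2$ in rounds $t-2,t-1,t$ exceed $b/\kappa$. The first condition holds for small $\eta$.

In the limit, given the motif, all outside neighbors of $\{u,u'\}$ are roots of independent trees of type $\mathsf Y$. So every incoming message $x$ has $\mathbb E[1/x]\le1$. With probability at least $1-9b/\kappa-10\kappa b$, the nine messages exceed $b/\kappa$, and the sum of $\bar c/x$ over the side pairs in round $t$ is below $0.1$. The outgoing messages on side pairs are then at least $b/2$. Since $\psi(c,x,y)\le c/x+c/y$, each side pair has $\hat p\le0.1+2\kappa<0.45$. It follows that $uv$ is a bridge of $\{e:\hat p_e>s\}$ for all $s\in[0.45,0.55]$.

Now condition on $T$ and on the weights at $u,u'$. The remaining conductances are independent, and each exceeds $2b$ with probability at least $d_b/n$, where $d_b\to\infty$ as $b\to0$. The giant component of such a random graph covers a fraction of the vertices that tends to one with $d_b$. So for small $b$, with probability at least $0.9$, these pairs connect $v$ to $v_1$. Then $uv$ has the least conductance on a cycle, and $uv\notin T_{ML}$.

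For small $b$, both conclusions hold with conditional probability at least $1/2$. Each edge arises from at most two starting vertices. Hence, on average, at least $(\beta/4-o(1))n$ edges lie outside $T_{ML}$ and are bridges for all $s\in[0.45,0.55]$. Adding bridges to the forest $T_{ML}\cap\{\hat p>s\}$ leaves a forest. So (16) gives

$$\liminf\tfrac1n\mathbb E\big[\max_S\hat p(S)-\hat p(T_{ML})\big]\ge\beta/40.$$

By (15), the same quantity with $p$ in place of $\hat p$ is at least $\beta/40-2\Delta_{t,\eta}$. This is positive for large $t$ and small $\eta$. Finally, $\mathbb E\,p(T_{ML})=\mathbb E|T_{ML}\cap T|$. ∎

## 7 Discussion

We have found the limits of recovery for a uniformly planted spanning tree under arbitrary weight distributions. The weights enter only through the law of the normalized likelihood ratio. The squared error, the Hamming error and the entropy are explicit functionals of solutions of (1). The best overlap of a tree is a limit of quantities on a branching process, with an error bound at each stage.

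Two properties of trees carry the argument. Wiring the boundary of a neighborhood can only lower an edge marginal, and the marginals have a fixed sum. A local lower bound with nearly the right sum must therefore be accurate on average. This is why bounded-depth message passing comes arbitrarily close to every estimator, efficient or not.

The results assume the uniform prior and conditionally independent weights. They do not cover a planted Hamiltonian path, whose posterior is not of the form (4). Nor do they cover structure learning from samples of a tree graphical model, where the pairwise statistics are dependent. Theorem 2 does apply to decomposable posteriors in that setting, and the missing step is the local limit. A rate of convergence in $n$, and smoothness of the recovery curves beyond the continuity proved here, also remain open.
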